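# Why are Low-Rank Approximations Good in Gaussian Process Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main theorems of Daskalakis, Dellaportas and Panos. These bound the Kullback–Leibler divergence between a Gaussian process and its approximations by random Fourier features and by Mercer truncation. For random features, we sample frequencies from a widened Gaussian and control the features by the Cauchy–Schwarz inequality. For Mercer truncation, one Taylor estimate for a plane wave gives all three rank bounds, and no eigenvalue is computed. Our ranks are explicit and, up to constants, no larger than the original ones.

## 1 Introduction

Exact Gaussian process (GP) regression on $N$ observations takes $O(N^3)$ operations, while a kernel of rank $r\le N$ needs only $O(Nr^2)$. Daskalakis, Dellaportas and Panos (2022), henceforth DDP, found ranks that keep the Kullback–Leibler (KL) divergence between the exact and low-rank models below $\varepsilon N$. Their Theorem 2 treats modified random Fourier features, and their Theorem 3 treats truncated Mercer expansions. We reprove both under the same numbers.

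The original arguments rest on three separate pieces of analysis:

- the spectral approximation theorem of Avron et al. (2017);
- the Hermite diagonalization of the Gaussian kernel, followed by multi-index tail sums in two regimes;
- the Matérn eigenvalue estimates of Seeger, Kakade and Foster (2008), which build on the asymptotics of Widom (1963).

We use none of them. Lemma 4 and a standard concentration argument replace the first, and Lemma 5 replaces the other two. Beyond elementary analysis and probability, we need only Plancherel's theorem, the Golden–Thompson inequality and the Fourier transforms of the two kernels.

The shorter proofs also give somewhat more. For random features, $\varepsilon^{-2}$ becomes $\varepsilon^{-1}$, the exponent of $\log(N/\sigma^2)$ drops from $2D$ to $D$, and the dimension $D$ is unrestricted. For Mercer truncation, the Gaussian ranks lose a logarithmic factor, and the Matérn rank requires no bound on the input density.

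**Paper Roadmap.** Sec 2 identifies the ideas we borrow, and Sec 3 fixes notation. Sec 4 states the guarantees and checks that they imply those of DDP. Appendix A contains the proofs.

## 2 Related work

Random Fourier features are due to Rahimi and Recht (2007). Bach (2017) and Avron et al. (2017) developed the strategy of bounding a leverage function and then applying matrix concentration, and we keep that strategy. Avron et al. obtain their bound from a minimization problem, for which they construct and estimate a Gaussian-damped sinc test function. They then design a piecewise sampling density and a sampler for it. Our Lemma 4 works on the dual side, where no test function is needed and a plain Gaussian serves as the sampling density. Its main step adapts the textbook proof of Nikolskii's inequality for band-limited functions. Erdélyi, Musco and Musco (2020) obtain radius-free bounds for one-dimensional data, using deeper inequalities for exponential sums.

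Bounding kernel eigenvalues by approximation is a classical idea; see e.g. Belkin (2018). The closest work to Lemma 5 concerns effective dimension and information gain on bounded domains. Janz, Akhavan and Tsybakov (2026) use Sobolev sampling inequalities for the Matérn kernel and Chebyshev expansions for the Gaussian kernel. Their Matérn estimate would also give a tail bound for arbitrary measures on a cube. Maran and Szepesvári (2026, Appendix C.1) discard high frequencies and Taylor-expand the remaining plane waves, to a fixed degree on small cubes. We use the same device globally, with growing degree and a second cutoff in space. It then covers both kernels and unbounded inputs, with Gaussian constants that do not depend on $D$.

Three short steps are known, and we include their proofs for completeness. The first assertion of Theorem 3 is proved as in DDP and Braun (2006). The variational step in Lemma 5 is the principle of Fan (1949). The concentration argument is that of Ahlswede and Winter (2002), in the form used by Gross (2011).

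## 3 Preliminaries

### 3.1 Exact and low-rank GP regression

Fix inputs $x_1,\dots,x_N$, a kernel $k$ and a noise variance $\sigma^2>0$. Let $K=(k(x_j,x_l))_{jl}$, and let $\Sigma\succeq0$ approximate $K$. The exact and approximate laws of the responses are
$$P=\mathcal N(0,A),\quad A=K+\sigma^2I,\qquad\qquad Q=\mathcal N(0,\hat A),\quad \hat A=\Sigma+\sigma^2I.$$
If $s_1,\dots,s_N$ are the eigenvalues of $A^{-1/2}\hat AA^{-1/2}$, the usual formula for the divergence between Gaussians reads
$$2\,\mathrm{KL}(P\|Q)=\sum_{j=1}^N\left(s_j^{-1}-1+\log s_j\right).\tag{1}$$
Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1)$, and $r$ is a positive integer. We write $|\cdot|$ for the Euclidean norm and $a\vee b$ for $\max(a,b)$. Matrix norms are operator norms.

### 3.2 Standard facts

Both kernels of interest on $\mathbb R^D$ have the form
$$k(x,x')=\mathbb E\,e^{i\omega\cdot(x-x')}\tag{2}$$
for a random frequency $\omega$ (Rasmussen and Williams 2006, Sec 4.2.1).

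- For the Gaussian kernel $\exp(-2\pi^2|x-x'|^2)$, the vector $\omega/2\pi$ is standard normal.
- For the Matérn kernel $\frac{2^{1-\nu}}{\Gamma(\nu)}\big(\frac{|x-x'|}{\alpha}\big)^\nu K_\nu\big(\frac{|x-x'|}{\alpha}\big)$ with $\nu,\alpha>0$, the density of $\omega$ is proportional to $(\alpha^{-2}+|\omega|^2)^{-\nu-D/2}$.

The Golden–Thompson inequality states that $\operatorname{Tr}e^{S+T}\le\operatorname{Tr}(e^Se^T)$ for real symmetric matrices $S,T$ (Golden 1965; Thompson 1965).

## 4 Approximation guarantees

Each theorem uses one half of the following consequence of (1).

**Proposition 1** (Proof in Appendix A).

(a) *If $\Sigma\preceq K$, then $\mathrm{KL}(P\|Q)\le\operatorname{Tr}(K-\Sigma)/(2\sigma^2)$.*

(b) *If $\|A^{-1/2}(\Sigma-K)A^{-1/2}\|\le\gamma\le\frac12$, then $\mathrm{KL}(P\|Q)\le\gamma^2N$.*

### 4.1 Guarantees for random features

Put $L=1\vee\log(N/\sigma^2)$. Let $g$ and $p$ be the densities of $\mathcal N(0,I_D)$ and $\mathcal N(0,LI_D)$, and define
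$$e_\eta(x)=\sqrt{g(\eta)/p(\eta)}\,\big(\cos(2\pi\eta\cdot x)+\sin(2\pi\eta\cdot x)\big).$$
These are modified, that is, importance-weighted, Fourier features in the sense of Avron et al., written in real form. A draw from $p$ takes $O(D)$ time. For independent $\eta_1,\dots,\eta_r\sim p$, set
$$\phi(x)=r^{-1/2}\big(e_{\eta_1}(x),\dots,e_{\eta_r}(x)\big),\qquad \Sigma=\big(\phi(x_j)\cdot\phi(x_l)\big)_{jl}.$$

**Theorem 2** (Proof in Appendix A). *Let $k$ be the Gaussian kernel, and suppose $\|x_j-x_l\|_\infty\le R$ for all $j,l$. If*
$$r\ \ge\ \frac{352}{\varepsilon}\,(2\pi L)^{D/2}\big(R+\sqrt L\big)^D\log\frac{2N}{\delta},\tag{3}$$
*then $\mathrm{KL}(P\|Q)\le\varepsilon N$ with probability at least $1-\delta$.*

**Comparison with DDP.** Write $\ell=\log(N/\sigma^2)$. DDP assume $D\le5\ell+1$ and take
$$r\ge\Omega\big(R^D\varepsilon^{-2}\ell^{2D}\log(N/\delta)\big).\tag{4}$$
We may suppose $N\ge2$, since for $N=1$ the matrix $K$ already has rank one. The notation in (4) must be read with $R$ and $\ell$ bounded below by some constant $c\in(0,1)$; Appendix B shows that the claim is false otherwise. Then $\sqrt{2\pi L}\,(R+\sqrt L)\le C_1R\ell$ with $C_1=6/c^2$. Using $y\le e^y$,
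$$(C_1R\ell)^D=R^D\ell^{2D}(C_1/\ell)^D\le R^D\ell^{2D}e^{C_1D/\ell}\le e^{C_1(5+1/c)}R^D\ell^{2D}.$$
So (4) implies (3), with a hidden constant that depends only on $c$.

### 4.2 Guarantees for Mercer truncation

Let $k(x,x')=\sum_{t\ge1}\lambda_te_t(x)e_t(x')$ be a Mercer kernel on a probability space $(\mathcal X,\mu)$. Here $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable and the $e_t$ are orthonormal in $L^2(\mu)$. Set
$$\Sigma=\Big(\sum_{t\le r}\lambda_te_t(x_j)e_t(x_l)\Big)_{jl},\qquad\Lambda_{>r}=\sum_{t>r}\lambda_t.$$

**Theorem 3** (Proof in Appendix A). *Suppose that $k(x,x)\le B$ on $\mathcal X$ and that $x_1,\dots,x_N$ are independent draws from $\mu$. With probability at least $1-\delta$,*
$$\mathrm{KL}(P\|Q)\le\frac{N}{2\sigma^2}\left(\Lambda_{>r}+\sqrt{\frac{B\Lambda_{>r}}{N\delta}}\right).\tag{5}$$
*In each of the following cases $B=1$ is admissible, and the right side of (5) is then at most $\varepsilon N$.*

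- *The kernel is Gaussian, $\mu$ has density $(2\pi/R^2)^{D/2}\exp(-2\pi^2|x|^2/R^2)$ for some $R>0$, and*
$$r\ge\left\lceil\frac{44\,(D+H)}{\log(1+1/R)}\right\rceil^D,\qquad H=0\vee\log\frac1{\varepsilon\sigma\delta}.\tag{6}$$
- *The kernel is Matérn, $\mu$ is supported in the ball $|x|\le a$, and $r\ge C(\varepsilon\sigma\delta)^{-2D/\nu}$, where $C$ depends only on $\nu,\alpha,D,a$.*

**Comparison with DDP.** Inequality (5) is theirs, and the Matérn rank is theirs with the exponent $\Omega(D/\nu)$ made explicit. For the Gaussian kernel they fix $c\in(0,1)$ and take $r=(\Omega(m_0))^D$, where
$$m_0=\begin{cases}RD\log(RD\vee e)+R\log\frac1{\varepsilon\sigma\delta},&R\ge c,\\[4pt] \dfrac{D\left(\log\frac{D}{\log(1/R)}\vee\log\frac2{R^2}\right)+\log\frac1{\varepsilon\sigma\delta}}{\log(1/R)},&R<c.\end{cases}$$
If $\varepsilon\sigma\delta\ge1$, our proof shows that every rank works. Otherwise, $1/\log(1+1/R)$ is at most $1+R\le(1+1/c)R$ in the first regime, and at most $1/\log(1/R)$ in the second. The fraction in (6) is therefore $O(m_0)$, with a constant depending only on $c$. Rounding it up either gives $1$ or at most doubles it, so both of their ranks suffice.

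Unequal length scales and other product Gaussian measures are covered too. Rescale and translate so that the kernel is the standard one and $\mu$ is centered, with coordinate standard deviations $R_j/2\pi$. The proof uses $\mu$ only through the tail of $|x|$, so it applies with $R=\max_jR_j$.

### 4.3 Guarantees for prediction

DDP's predictive guarantees use only the conclusion $\mathrm{KL}(P\|Q)\le\varepsilon N$, applied to training and test points together. They therefore hold at our ranks. In particular, on that event the chain rule gives
$$\mathbb E_{y_{\rm train}\sim P}\,\mathrm{KL}\big(P(y_{\rm test}\mid y_{\rm train})\,\big\|\,Q(y_{\rm test}\mid y_{\rm train})\big)\le\varepsilon(N_{\rm train}+N_{\rm test}).$$

## Appendix A: Omitted proofs

### Proof of Proposition 1

In (a), every $s_j\le1$. Dropping the logarithms in (1) leaves $\operatorname{Tr}(\hat A^{-1}(K-\Sigma))\le\sigma^{-2}\operatorname{Tr}(K-\Sigma)$.

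In (b), $|s_j-1|\le\gamma$. Since $\log s\le s-1$, each term of (1) is at most $(s_j-1)^2/s_j\le2\gamma^2$. $\square$

### Proof of Theorem 2

Write $z(\eta)=(e_\eta(x_j))_{j=1}^N$, $V=(R+\sqrt L)^D\ge1$ and $M=22(2\pi L)^{D/2}V$. We first show that no single feature is large relative to $A$.

**Lemma 4.** *For every $\eta$, we have $|A^{-1/2}z(\eta)|^2\le M$.*

*Proof.* It suffices to show that $(v\cdot z(\eta))^2\le M$ whenever $v\in\mathbb R^N$ and $v^\top Av=1$. Such a $v$ satisfies
$$v^\top Kv\le1,\qquad\|v\|_1\le\sqrt N/\sigma\le e^{L/2}.$$
The function $\psi(y)=(8\pi)^{D/4}e^{-4\pi^2|y|^2}$ has Fourier transform $\int\psi(y)e^{-2\pi i\eta\cdot y}dy=\sqrt{g(\eta)}$. Hence
$$F(y)=\sum_jv_j\psi(y-x_j)\quad\text{has transform}\quad h(\eta)=\sqrt{g(\eta)}\sum_jv_je^{-2\pi i\eta\cdot x_j}.$$
By Plancherel's theorem and (2), $\int F^2=\int|h|^2=v^\top Kv\le1$.

The inputs lie in a cube of side $R$. Let $\mathcal C$ be the concentric cube of side $R+\sqrt L$, which has volume $V$. Outside $\mathcal C$ we have $|y-x_j|\ge\sqrt L/2$, so
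$$\int_{\mathcal C^c}\psi(y-x_j)\,dy\le e^{-\pi^2L/2}(8\pi)^{D/4}\int e^{-2\pi^2|y|^2}dy=e^{-\pi^2L/2}(2/\pi)^{D/4}\le e^{-L/2}.$$
Applying Cauchy–Schwarz on $\mathcal C$ gives
$$|h(\eta)|\le\int_{\mathcal C}|F|+\int_{\mathcal C^c}|F|\le\sqrt V+\|v\|_1e^{-L/2}\le2\sqrt V.$$
Directly from its formula, $h$ also satisfies $|h(\eta)|^2\le g(\eta)\|v\|_1^2\le e^{L-|\eta|^2/2}$. Take the geometric mean of these two bounds on $|h|^2$, with weights $1-1/L$ and $1/L$:
$$|h(\eta)|^2\le4V\,e^{1-|\eta|^2/(2L)}=4eV(2\pi L)^{D/2}\,p(\eta).$$
Finally, $(v\cdot z)^2=(\operatorname{Re}h-\operatorname{Im}h)^2/p\le2|h|^2/p\le M$, because $8e<22$. $\square$

The identity $(\cos a+\sin a)(\cos b+\sin b)=\cos(a-b)+\sin(a+b)$, the symmetry of $g$ and (2) give $\mathbb E_{\eta\sim p}\,zz^\top=K$. Set
$$u_j=A^{-1/2}z(\eta_j),\qquad Y_j=u_ju_j^\top-A^{-1/2}KA^{-1/2},\qquad S_j=Y_1+\dots+Y_j,$$
so that $S_r/r=A^{-1/2}(\Sigma-K)A^{-1/2}$. The $Y_j$ are independent and centered. By Lemma 4 and $K\preceq A$,
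$$\|Y_j\|\le M,\qquad\mathbb EY_j^2\preceq\mathbb E\,|u_j|^2u_ju_j^\top\preceq MI.$$
Since $e^y\le1+y+y^2$ on $[-1,1]$, we get $\mathbb Ee^{\theta Y_j}\preceq e^{\theta^2M}I$ for $|\theta|\le1/M$. Golden–Thompson and independence now give
$$\mathbb E\operatorname{Tr}e^{\theta S_j}\le\operatorname{Tr}\big(\mathbb Ee^{\theta S_{j-1}}\,\mathbb Ee^{\theta Y_j}\big)\le e^{\theta^2M}\,\mathbb E\operatorname{Tr}e^{\theta S_{j-1}}.$$
Thus $\mathbb E\operatorname{Tr}e^{\theta S_r}\le Ne^{r\theta^2M}$. Let $\gamma=\sqrt\varepsilon/2$ and apply Markov's inequality with $\theta=\pm\gamma/(2M)$:
$$\Pr\big(\|S_r/r\|>\gamma\big)\le2Ne^{-r\gamma^2/(4M)}=2Ne^{-r\varepsilon/(16M)}.$$
By (3) this is at most $\delta$, and Proposition 1(b) finishes the proof. $\square$

### Proof of Theorem 3

We have $\Sigma\preceq K$ and $\operatorname{Tr}(K-\Sigma)=\sum_j\rho(x_j)$, where $\rho=\sum_{t>r}\lambda_te_t^2$. The function $\rho$ takes values in $[0,B]$ and has mean $\Lambda_{>r}$, so its variance is at most $B\Lambda_{>r}$. By Chebyshev's inequality, $\operatorname{Tr}(K-\Sigma)\le N\Lambda_{>r}+\sqrt{NB\Lambda_{>r}/\delta}$ with probability at least $1-\delta$. Proposition 1(a) gives (5).

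The rank bounds all come from the next lemma.

**Lemma 5.** *Suppose $k$ has the form (2), and let $x\sim\mu$. For all $a,b>0$ and integers $m\ge1$, $r\ge m^D$,*
$$\Lambda_{>r}\le\Pr(|x|>a)+\Pr(|\omega|>b)+(eab/m)^{2m}.$$

*Proof.* In complex $L^2(\mu)$, let $W$ consist of the polynomials of degree less than $m$, multiplied by $\mathbf 1\{|x|\le a\}$. Then $\dim W\le m^D\le r$. Let $\Pi$ be the orthogonal projection onto $W$, and let $f_\omega(x)=e^{i\omega\cdot x}$.

Comparing (2) with the Mercer expansion gives $\mathbb E|\langle f_\omega,w\rangle|^2=\sum_t\lambda_t|\langle e_t,w\rangle|^2$ for every $w\in L^2(\mu)$. Summing over an orthonormal basis of $W$,
$$\mathbb E\|\Pi f_\omega\|^2=\sum_t\lambda_t\|\Pi e_t\|^2\le\lambda_1+\dots+\lambda_r,$$
because the weights $\|\Pi e_t\|^2$ lie in $[0,1]$ and sum to at most $r$. As $\|f_\omega\|^2=1=\int k(x,x)\,d\mu=\sum_t\lambda_t$, it follows that
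$$\Lambda_{>r}\le\mathbb E\operatorname{dist}(f_\omega,W)^2.$$
Now approximate $f_\omega$ by the following element of $W$:
$$\mathbf 1\{|x|\le a,\ |\omega|\le b\}\sum_{j<m}\frac{(i\omega\cdot x)^j}{j!}.$$
Where the indicator vanishes, the error has modulus $1$. Elsewhere, Taylor's theorem bounds it by $(ab)^m/m!\le(eab/m)^m$. Squaring and averaging over $x$ and $\omega$ proves the lemma. $\square$

For both kernels $B=1$ and $\Lambda_{>r}\le1$, so the right side of (5) is at most $N\sigma^{-2}\sqrt{\Lambda_{>r}/\delta}$. It is therefore enough to show
$$\Lambda_{>r}\le\tau:=(\varepsilon\sigma\delta)^4.$$
If $\tau\ge1$, this holds for every $r$. Assume $\tau<1$, so that $\tau=e^{-4H}$.

*Gaussian kernel.* Let $T=16(D+H)$ and $\beta=\log(1+1/R)$. Both $2\pi x/R$ and $\omega/2\pi$ are distributed as a standard normal vector $Z$, and
$$\Pr(|Z|^2>T)\le e^{-T/4}\,\mathbb Ee^{|Z|^2/4}=2^{D/2}e^{-4D}\tau\le\tau/3.$$
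Apply Lemma 5 with $a=R\sqrt T/2\pi$, $b=2\pi\sqrt T$ and $m=\lceil eT/\beta\rceil$. Condition (6) ensures $r\ge m^D$, since $16e<44$. Using $\beta\le2\sinh(\beta/2)$,
$$\frac{eab}{m}\le R\beta=\frac{\beta}{e^\beta-1}\le e^{-\beta/2}.$$
The last term in Lemma 5 is thus at most $e^{-\beta m}\le e^{-T}\le\tau/3$, and $\Lambda_{>r}\le\tau$.

*Matérn kernel.* Here constants depend only on $\nu,\alpha,D,a$. Integrating the density of $\omega$ in polar coordinates gives $\Pr(|\omega|>b)\le C_2b^{-2\nu}$. Lemma 5 with $b=m/(e^2a)$ shows that, for $r\ge m^D$,
$$\Lambda_{>r}\le C_2(e^2a/m)^{2\nu}+e^{-2m}\le C_3m^{-2\nu}.$$
Take $m=\lceil(C_3/\tau)^{1/(2\nu)}\rceil$. Then $\Lambda_{>r}\le\tau$, and $m^D\le C\tau^{-D/(2\nu)}=C(\varepsilon\sigma\delta)^{-2D/\nu}$. $\square$

## Appendix B: The asymptotic notation in (4)

Theorem 2 holds for all $R,\sigma>0$. The threshold (4), however, cannot be used as $R$ or $\ell$ tends to zero, whatever features are chosen.

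For $\ell$, take $D=1$ and $N=\sigma^2=2$, with distinct inputs. Then (4) permits $r=1$ for every $\varepsilon$, although $K$ has rank two.

For $R$, take $N=5$, $D=9$, $\sigma=1$ and $\delta=1/2$, so that $D\le5\ell+1$. Let $x_j$ be $R$ times the $j$th coordinate vector. Then $K\succeq\kappa I$ with $\kappa=1-e^{-4\pi^2R^2}$. If $\Sigma$ is singular, some $s_j\le1/(1+\kappa)$, and (1) gives
$$2\,\mathrm{KL}(P\|Q)\ge\kappa-\log(1+\kappa).$$
The right side has order $R^4$ as $R\to0$. With $\varepsilon=R^{17/4}$, the threshold (4) tends to zero and so permits $r=1$, while $\mathrm{KL}(P\|Q)/(\varepsilon N)\to\infty$.
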